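\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\renewcommand\thesection{\Roman{section}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MN}{\mathrm{MN}}
\newcommand{\IW}{\mathrm{IW}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\T}{\top}

\title{\textbf{Posterior Consistency in Conjugate Multivariate Spatial Models:
A Coupling Approach}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conjugate Matrix-Normal-Inverse-Wishart models give exact Bayesian inference for
several outcomes recorded over space. It is natural to ask whether this inference
recovers the true parameters as locations accumulate. A theorem of Zhang and
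Banerjee says that it does precisely when the smallest eigenvalue of the
generalized least squares information matrix diverges. We give a short,
self-contained proof. Shifting the data by a single draw from the prior turns the
update of the posterior scale matrix into a sum of independent and identically
distributed terms, and turns the posterior mean into a martingale. One identity
undoes the shift for both. The argument yields the almost sure limit of the
posterior distribution for every design and every true parameter value, and both
directions of the theorem are read off from this limit.
\end{abstract}

\noindent\textbf{\textit{Key words:}} Conjugate priors; Coupling; Martingales;
Matrix-Normal distribution; Posterior consistency.

\section{Introduction}\label{sec:intro}

Environmental studies often record several related outcomes at each of many
locations. A vegetation index and a reflectance band, for example, may be
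regressed jointly on land cover, with residuals that are correlated across space
and with each other. When the spatial hyperparameters are fixed, a conjugate prior
gives the posterior distribution of the slopes $\beta$ and the covariance matrix
$\Sigma$ of the outcomes in closed form \citep[see, e.g.,][]{GM,ZBF}. Spatial
dependence, however, can limit what new locations reveal about the slopes, and
consistent estimation may fail in a bounded domain \citep[see, e.g.,][]{BW,DS}.

\citet[Theorem~III.1]{ZB} characterize posterior consistency in these models by an
eigenvalue condition. For $\Sigma$, they use an augmented linear system, the
spectral decomposition of its projection matrix and the first two moments of the
Inverse-Wishart distribution. For $\beta$, they use the Matrix-$t$ distribution
and an argument of \citet{Eicker} to decide when the posterior variance vanishes.
Almost sure consistency also requires almost sure convergence of the posterior
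mean, which their appeal to unbiasedness does not supply. That step could be
completed using the strong consistency theorems for least squares of \citet{AT} or
\citet{LRW}. More recently, \citet{ZTB} use the augmented system to study a
univariate model with misspecified hyperparameters.

Another line of work begins with \citet{Doob}, who observed that posterior means
are martingales when the parameter is drawn from the prior
\citep[see also][]{Miller}. \citet{Sternby} and \citet{RS} apply this to Gaussian
least squares, and their argument is the closest to the one below. By itself, such
reasoning gives consistency only outside an unspecified null set of parameter
values.

This note builds on that martingale argument and on the classical use of
innovations, or nested Cholesky factors \citep[see, e.g.,][]{Kailath}. Its
contributions are: (i) a single coupling that gives the limits of both the
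posterior mean and the posterior scale matrix, at every parameter value; and
(ii) the resulting limit of the whole posterior distribution, which settles
necessity and sufficiency together. The proof needs no augmented system,
projection matrix, Inverse-Wishart moments or Matrix-$t$ distribution, and no
result on least squares estimators.

Section~\ref{sec:models} sets out the models. Section~\ref{sec:theory} states the
theorem and explains the idea, and Section~\ref{sec:summary} closes with a
discussion. The complete proof is in Appendix~\ref{sec:proofs}.

\section{Conjugate multivariate spatial models}\label{sec:models}

We write $Z\sim\MN(M,V,\Sigma)$ when $\operatorname{vec}(Z)$ is Gaussian with mean
$\operatorname{vec}(M)$ and covariance $\Sigma\otimes V$, where $V$ may be
singular. We write $\Sigma\sim\IW(\Psi,\nu)$ when $\Sigma^{-1}$ has the Wishart
distribution $\mathrm{W}(\Psi^{-1},\nu)$. Matrix square roots are symmetric and
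$\|\cdot\|$ is the Frobenius norm.

Let $s_1,s_2,\ldots$ be a fixed sequence of locations. The $n\times q$ matrix
$Y_n$ holds the outcomes at the first $n$ of them, and the $n\times p$ matrix
$X_n$ holds the explanatory variables, which are treated as fixed. For a known
correlation function $\rho$ and a known $\alpha\in(0,1]$, put
\begin{equation}\label{eq:KJ}
\rho_n=\{\rho(s_i,s_j)\}_{i,j=1}^n,\qquad
K_n=\rho_n+(\alpha^{-1}-1)I_n,\qquad
J_n=X_n^\T K_n^{-1}X_n .
\end{equation}
Here $K_n$ is assumed positive definite, which is automatic when $\alpha<1$. The
\emph{response model} is
\begin{equation}\label{eq:response}
Y_n\mid\beta,\Sigma\sim\MN(X_n\beta,K_n,\Sigma),\qquad
\beta\mid\Sigma\sim\MN(\mu_\beta,V_r,\Sigma),\qquad
\Sigma\sim\IW(\Psi,\nu),
\end{equation}
where $V_r$ and $\Psi$ are positive definite and $\nu>q-1$.

The \emph{latent model} keeps this prior and writes
$Y_n=X_n\beta+\omega_n+\epsilon_n$. Given $\{\beta,\Sigma\}$, the latent process
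$\omega_n\sim\MN(0,\rho_n,\Sigma)$ and the noise
$\epsilon_n\sim\MN(0,(\alpha^{-1}-1)I_n,\Sigma)$ are independent. Their sum is
$\MN(0,K_n,\Sigma)$, so integrating out $\omega_n$ gives \eqref{eq:response}. The
two models therefore have the same distribution for the data and the same
posterior for $\{\beta,\Sigma\}$, and it is enough to study \eqref{eq:response}.

\section{On posterior consistency: The limit of the posterior distribution}
\label{sec:theory}

Fix any $p\times q$ matrix $\beta_0$ and any positive definite $\Sigma_0$. Let
$P_0$ be the law of the data sequence under which
$Y_n\sim\MN(X_n\beta_0,K_n,\Sigma_0)$ for every $n$. A parameter $\theta$ with
true value $\theta_0$ is \emph{posterior consistent} if, for every
$\varepsilon>0$,
\begin{equation}\label{eq:def}
\Pr(\|\theta-\theta_0\|>\varepsilon\mid Y_n)\to0
\qquad P_0\text{-almost surely (a.s.).}
\end{equation}
Equivalently, its posterior a.s.\ converges weakly to the point mass at
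$\theta_0$. The following is the theorem of \citet{ZB}, including their separate
assertions about $\Sigma$ and $\beta$.

\begin{theorem}[Theorems~\ref{thm:Sigma} and~\ref{thm:beta}]\label{thm:main}
In the response model and in the latent model, $\Sigma$ is always posterior
consistent. The matrix $\beta$, and hence the pair $\{\beta,\Sigma\}$, is
posterior consistent if and only if the smallest eigenvalue $\lmin(J_n)$ tends to
infinity. The same statements hold with convergence in $P_0$-probability in
\eqref{eq:def}.
\end{theorem}

The result would be easy if the true slopes had been drawn from their prior. We
arrange this by drawing a matrix $B$ from the prior given $\Sigma_0$ and adding
$X_n(B-\beta_0)$ to the data. The added term may be large, but it stays bounded
once it is standardized by the prior predictive covariance, whatever the design.
Limits for the shifted data then transfer to the actual data.

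The eigenvalue condition holds for centered, independent and identically
distributed (i.i.d.) explanatory variables, but it can fail for other designs (see
Remark~\ref{rem:design}). The theorem also extends to a flat prior on $\beta$ (see
Remark~\ref{rem:flat}).

\section{Summary and Discussion}\label{sec:summary}

We have derived the consistency criterion from one Cholesky factorization and one
auxiliary draw. The proof also describes what happens when the criterion fails.
The posterior of $\Sigma$ still concentrates at $\Sigma_0$, while that of $\beta$
settles on a Matrix-Normal distribution with row covariance
$\lim_n(V_r^{-1}+J_n)^{-1}\neq0$.

The only properties of $K_n$ used are that it is positive definite and is the
leading block of $K_{n+1}$. The argument thus covers infill and increasing-domain
sampling alike. It does rely on $\rho$ and $\alpha$ being known and on all
outcomes being observed at each location, as does the original theorem. Unknown
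hyperparameters and misaligned data would need further ideas.

\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thetheorem}{S.\arabic{theorem}}

\section{Proofs of the results in Section~\ref{sec:theory}}\label{sec:proofs}

We use two textbook limit theorems \citep[Chapters~12 and~14]{Williams}. One is
the strong law of large numbers for i.i.d.\ integrable variables. The other is
martingale convergence: if $\E\|B\|^2<\infty$ and the $\sigma$-fields
$\mathcal F_n$ increase, then $\E(B\mid\mathcal F_n)$ converges a.s.\ and in mean
square.

We first compute the posterior. Let $L_n$ be the lower-triangular Cholesky factor
in $L_nL_n^\T=K_n+X_nV_rX_n^\T$, and put
\[
A_n=L_n^{-1}X_nV_r,\qquad R_n=L_n^{-1}(Y_n-X_n\mu_\beta).
\]
Observing $R_n$ is equivalent to observing $Y_n$. Since $L_n$ is the leading block
of the lower-triangular matrix $L_{n+1}$, each new location appends one row to
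$A_n$ and to $R_n$ and leaves the earlier rows unchanged. Under
\eqref{eq:response}, given $\Sigma$,
\begin{equation}\label{eq:joint}
\begin{bmatrix}\beta-\mu_\beta\\ R_n\end{bmatrix}\sim
\MN\left(0,\begin{bmatrix}V_r&A_n^\T\\ A_n&I_n\end{bmatrix},\Sigma\right).
\end{equation}
Gaussian conditioning gives $\beta\mid\Sigma,Y_n\sim\MN(\mu_n,V_n,\Sigma)$. The
rows of $R_n$ are i.i.d.\ $\N(0,\Sigma)$ given $\Sigma$, so
$\Sigma\mid Y_n\sim\IW(\Psi_n,\nu+n)$. Here
\begin{equation}\label{eq:post}
\mu_n=\mu_\beta+A_n^\T R_n,\qquad
V_n=V_r-A_n^\T A_n,\qquad
\Psi_n=\Psi+R_n^\T R_n .
\end{equation}
The covariance matrices $V_n$ are positive semi-definite and decreasing. Hence
they have a limit $V_\infty$, and $\|A_n\|^2\le\tr V_r$ for all $n$. The Woodbury
identity gives $V_n^{-1}=V_r^{-1}+J_n$, whose smallest eigenvalue is within
$\|V_r^{-1}\|$ of $\lmin(J_n)$. Therefore
\begin{equation}\label{eq:criterion}
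V_\infty=0\quad\Longleftrightarrow\quad\lmin(J_n)\to\infty .
\end{equation}

\begin{lemma}\label{lem:coupling}
Under $P_0$, almost surely, $\Psi_n/n\to\Sigma_0$ and $\mu_n$ has a finite limit
$\mu_\infty$. If $V_\infty=0$, then $\mu_\infty=\beta_0$ a.s.
\end{lemma}

\begin{proof}
Draw $B\sim\MN(\mu_\beta,V_r,\Sigma_0)$ independently of the data. Let
$\tilde Y_n=Y_n+X_n(B-\beta_0)$, and let $\tilde R_n$ and $\tilde\mu_n$ be $R_n$
and $\mu_n$ computed from $\tilde Y_n$. Since
$\tilde Y_n\mid B\sim\MN(X_nB,K_n,\Sigma_0)$, the pair
$(B-\mu_\beta,\tilde R_n)$ has the law \eqref{eq:joint} with $\Sigma=\Sigma_0$.
Moreover,
\begin{equation}\label{eq:shift}
R_n=\tilde R_n-A_nD,\qquad\text{where } D=V_r^{-1}(B-\beta_0).
\end{equation}

The rows of $\tilde R_n$ are the first $n$ terms of a single i.i.d.\
$\N(0,\Sigma_0)$ sequence, so $\tilde R_n^\T\tilde R_n/n\to\Sigma_0$ a.s. In
particular $\|\tilde R_n\|=O(\sqrt n)$, while $\|A_nD\|$ is bounded in $n$. By
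\eqref{eq:shift}, $\Psi_n=\tilde R_n^\T\tilde R_n+O(\sqrt n)$, and so
$\Psi_n/n\to\Sigma_0$ a.s.

Next, \eqref{eq:post} and \eqref{eq:shift} give
$\mu_n=\tilde\mu_n-(V_r-V_n)D$, that is,
\[
\mu_n-\beta_0=(\tilde\mu_n-B)+V_nD .
\]
The martingale $\tilde\mu_n=\E(B\mid\tilde R_n)$ converges a.s.\ and in mean
square, and $V_nD\to V_\infty D$. Hence $\mu_n$ converges a.s. If $V_\infty=0$,
then $\E\|\tilde\mu_n-B\|^2=\tr(V_n)\tr(\Sigma_0)\to0$, so both terms on the right
have a.s.\ limit zero. These conclusions concern $\Psi_n$ and $\mu_n$, which do
not involve $B$, and so they hold $P_0$-a.s.
\end{proof}

\begin{theorem}\label{thm:Sigma}
For every design, $\Sigma$ is posterior consistent.
\end{theorem}

\begin{proof}
Fix a data sequence for which the conclusions of Lemma~\ref{lem:coupling} hold. On
a separate probability space, take independent $W_0\sim\mathrm{W}(I_q,\nu)$ and
$z_1,z_2,\ldots\sim\N(0,I_q)$. Then
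$W_n=W_0+\sum_{i=1}^nz_iz_i^\T\sim\mathrm{W}(I_q,\nu+n)$ and $W_n/n\to I_q$ a.s.
The matrix
\[
\Sigma^{(n)}=(\Psi_n/n)^{1/2}\,(W_n/n)^{-1}\,(\Psi_n/n)^{1/2}
\]
has the posterior law $\IW(\Psi_n,\nu+n)$. It converges to $\Sigma_0$ a.s., and
hence in distribution.
\end{proof}

\begin{theorem}\label{thm:beta}
For every design, the posterior of $\beta$ converges weakly to
$\MN(\mu_\infty,V_\infty,\Sigma_0)$, $P_0$-a.s. If $\lmin(J_n)\to\infty$, then
$\beta$ is posterior consistent. Otherwise it is not consistent, even in
probability.
\end{theorem}

\begin{proof}
Continue the preceding construction with an independent $Z\sim\MN(0,I_p,I_q)$.
Then
\[
\mu_n+V_n^{1/2}Z\,(\Sigma^{(n)})^{1/2}\;\longrightarrow\;
\mu_\infty+V_\infty^{1/2}Z\,\Sigma_0^{1/2}\qquad\text{a.s.}
\]
The left side has the posterior law of $\beta$, which proves the first assertion.
If $V_\infty=0$, the limit is $\beta_0$ by Lemma~\ref{lem:coupling}. If
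$V_\infty\ne0$, the limit law is not a point mass. This rules out a.s.\
consistency along every subsequence, and hence also consistency in probability.
Now apply \eqref{eq:criterion}.
\end{proof}

A pair is posterior consistent exactly when both of its components are, so
Theorem~\ref{thm:main} is proved. The two remarks below are supplements. Part~(a)
of the first was given for Gaussian explanatory variables by \citet{ZB}, with a
longer argument.

\begin{remark}\label{rem:design}
(a) If the rows of $X_n$ are the first $n$ terms of an i.i.d.\ sequence with mean
zero and positive definite covariance $\Sigma_x$, then $\lmin(J_n)\to\infty$ a.s.
(b) If the first explanatory variable is $\rho(\cdot,s_0)$ for some location
$s_0$, then $\lmin(J_n)\le1$ for all $n$.
\end{remark}

\begin{proof}
(a) For a unit vector $c$, the Cauchy--Schwarz inequality gives
$\|X_nc\|^4\le(c^\T J_nc)(c^\T X_n^\T K_nX_nc)$. Hence, for large $n$,
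\[
\lmin(J_n)\ge n\,\frac{\{\lmin(X_n^\T X_n/n)\}^2}{\tr(X_n^\T K_nX_n)/n}.
\]
The numerator tends a.s.\ to $\lmin(\Sigma_x)^2>0$. The denominator has mean
$\alpha^{-1}\tr\Sigma_x$, so its lower limit is a.s.\ finite by Fatou's lemma.
Thus $\lmin(J_n)$ is a.s.\ unbounded. This forces $V_\infty=0$, and
\eqref{eq:criterion} applies.

(b) Let $r$ be the first column of $X_n$. The matrix
$\bigl[\begin{smallmatrix}K_n&r\\ r^\T&1\end{smallmatrix}\bigr]$ is positive
semi-definite, so $\lmin(J_n)\le r^\T K_n^{-1}r\le1$.
\end{proof}

\begin{remark}\label{rem:flat}
Theorem~\ref{thm:main} also holds for the flat prior on $\beta$ (formally,
$V_r^{-1}=0$), provided that some $X_m$ has rank $p$.
\end{remark}

\begin{proof}
Premultiply $Y_n$ and $X_n$ by the inverse of the lower-triangular Cholesky factor
of $K_n$. This preserves $J_n$, the posterior and the nesting of the rows, so we
may take $K_n=I_n$. The posterior given the first $m$ rows is a proper
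distribution of the same form as the prior in \eqref{eq:response}, and under $P_0$
the later rows are independent of these. Condition on the first $m$ rows and apply
Theorems~\ref{thm:Sigma} and~\ref{thm:beta} to the rest, with that posterior as
the prior. The information matrix is now $J_n-J_m$, whose smallest eigenvalue
diverges exactly when that of $J_n$ does.
\end{proof}

\end{document}
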